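\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Admissibility for hyperbolic evolution families]{Admissibility for hyperbolic evolution families: the cost of freezing the generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the frozen generators determine the admissibility of an observation operator for $\dot u+A(t)u=0$ when the equation is not parabolic. Let $A(\cdot)$ be a Kato-stable, strongly $C^1$ family with constant domain $D$ in a Banach space $X$, and let $1<p<\infty$. We compare $p$-admissibility for the frozen semigroups and for the evolution family, both with constants independent of the initial time. Each implies the other for initial values in $(X,D)_{1/(2p),1}$, and the exponent $1/(2p)$ is optimal for $p\ge2$. In Hilbert spaces, for $p=2$ and coercive damping of order $\beta\in[0,1]$, the optimal exponent is $\max\{1-2\beta,0\}/4$. Hence the two properties are equivalent throughout this class exactly when $\beta\ge1/2$. Optimality comes from a smooth elliptic $2\times2$ Schr\"odinger system on $\R^d$, $d\ge2$. All its frozen Hamiltonians satisfy the dispersive and local smoothing estimates of the Laplacian, but its propagator has no local smoothing.
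\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Let $(X,\|\cdot\|)$, $D$ and $Y$ be complex Banach spaces, with $D\hookrightarrow X$ densely. We fix $\tau>0$ and $p\in(1,\infty)$.

If $-A$ generates a strongly continuous semigroup and has domain $D$, an operator $C\in\LL(D,Y)$ is $p$-admissible for $A$ when $x\mapsto Ce^{-\cdot A}x$ extends to a bounded map from $X$ to $L^p(0,\tau;Y)$; see \cite{TW09}. Hidden regularity of boundary traces, Kato smoothing and Strichartz estimates are all statements of this form.

Suppose now that the problem
\begin{equation}\label{nCP}
\dot u(t)+A(t)u(t)=0\quad(s\le t\le\tau),\qquad u(s)=x,
\end{equation}
with $A(t)\in\LL(D,X)$, is solved by an evolution family $U$. For a Banach space $Z$ between $D$ and $X$ we consider the frozen and the non-autonomous estimates
\begin{align}
\int_s^\tau\|Ce^{-(t-s)A(s)}x\|_Y^p\dd t&\le\gamma^p\|x\|_Z^p,\tag{$\mathrm F_Z$}\\
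\int_s^\tau\|CU(t,s)x\|_Y^p\dd t&\le\gamma^p\|x\|_Z^p.\tag{$\mathrm E_Z$}
\end{align}
Each is required for all $x\in D$ and $s\in[0,\tau)$, with one constant $\gamma$. When $Z=X$ we write (F) and (E). Thus (E) is the usual admissibility for an evolution family \cite{HHO19,S02}, while (F) can be checked with the tools of the autonomous theory.

Kharou \cite[Theorem 3.8]{Kh21} proved that admissibility for $A(\cdot)$ is equivalent to admissibility for each $A(s)$, $s<\tau$, if the $A(s)$ have maximal regularity and satisfy a relative $p$-Dini condition. His proof bounds $U(\cdot,s)x-e^{-(\cdot-s)A(s)}x$ in $L^p(s,\tau;D)$. No such bound is available for wave, Schr\"odinger or transport equations. For these, (E) is usually assumed, or obtained by bounded perturbation \cite{HHO19} or from passivity \cite{JL19,SW10}.

We determine what remains of the equivalence under Kato's classical hypothesis for hyperbolic problems, namely that $A(\cdot)$ is stable and strongly $C^1$ (condition {\bf(K)} below). This asks for more regularity in time than \cite{Kh21}, but for no smoothing of the semigroups. Theorem \ref{thm:main} compares the two outputs. When $p=2$ and $Y$ is a Hilbert space, it says that either of (F) and (E) implies
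\[
\|C(u-u_0)\|_{L^2(s,\tau;Y)}\lesssim\|x\|+\|u\|_{L^2(s,\tau;(X,D)_{1/4,2})}+\|u_0\|_{L^2(s,\tau;(X,D)_{1/4,2})},
\]
where $u$ solves \eqref{nCP} and $u_0$ solves the problem frozen at $s$. So the single observation ``$A^{1/4}$'' controls all others, much as $A^{1/2}$ does in Le Merdy's theorem on the Weiss conjecture \cite{L03}. There are three consequences.
\begin{itemize}
\item In arbitrary Banach spaces, (F) implies $(\mathrm E_Z)$ and (E) implies $(\mathrm F_Z)$ for $Z=(X,D)_{1/(2p),1}$ (Corollary \ref{cor:loss}).
\item If $\|e^{-tA(s)}\|_{\LL(X,D)}\lesssim t^{-m}$ with $m<2$, then (F) and (E) are equivalent (Corollary \ref{cor:smooth}). Analytic semigroups correspond to $m=1$.
\item Let $p=2$, let $X$ and $Y$ be Hilbert spaces, and let $D$ be the domain of a self-adjoint $\Lambda\ge I$. If $\operatorname{Re}A(t)$ dominates $\Lambda^\beta$, $0\le\beta\le1$, one can take $Z=D(\Lambda^\rho)$ with $\rho=\max\{1-2\beta,0\}/4$. There is no loss at the endpoint $\beta=1/2$ (Theorem \ref{thm:damped}).
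\end{itemize}

Theorem \ref{thm:schr} shows that the last exponent is optimal for every $\beta$, and that $1/(2p)$ is optimal for every $p\ge2$, in both directions. We make no optimality claim for $p<2$. The example is a strongly elliptic $2\times2$ Schr\"odinger system on $\R^d$, $d\ge2$, with coefficients smooth in space and time, equal to the free system outside a ball. Each frozen group gains half a derivative locally, and the propagator gains nothing. Theorem \ref{thm:affine} shows that for $p=2$ the full loss from (F) to (E) already occurs when $A(t)$ is affine in $t$ and the output is scalar.

Freezing coefficients on time intervals whose length depends on the frequency is a known device for proving Strichartz estimates with loss; see \cite{BC99,BGT04} for this kind of subdivision. We use it with frequencies taken in the time variable, which requires no functional calculus and reaches the endpoint. Disproving local smoothing by trapping or by quasimodes is also classical \cite{D96,Du03}. In our example the trapping is created by the time dependence alone. Finally, for commuting affine skew-adjoint families with scalar output, the implication from (F) to (E) is a form of the Mizohata--Takeuchi conjecture for the parabola (Remark \ref{rem:MT}). The counterexamples in \cite{C25,CGKOZZ26} therefore already point to some loss. By \cite{CIW24}, such commuting families cannot reach the exponent $1/4$. We do not use these three papers in the proofs.

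Section \ref{sec:2} recalls Kato's theory and proves four lemmas. Section \ref{sec:3} contains the positive results, and Section \ref{sec:4} the examples.

\section{Stability and evolution families}\label{sec:2}

\begin{definition}
A map $A(\cdot):[0,\tau]\to\LL(D,X)$ satisfies condition {\bf(K)} if the following hold.
\begin{itemize}
\item[{\rm(i)}] Each $-A(t)$, with domain $D$, generates a strongly continuous semigroup on $X$.
\item[{\rm(ii)}] There are $M,\omega$ such that $\|e^{-r_nA(t_n)}\cdots e^{-r_1A(t_1)}\|\le Me^{\omega(r_1+\dots+r_n)}$ whenever $0\le t_1\le\dots\le t_n\le\tau$ and $r_j\ge0$.
\item[{\rm(iii)}] $A(\cdot)x\in C^1([0,\tau];X)$ for every $x\in D$.
\end{itemize}
\end{definition}

Condition (ii) is automatic for contraction semigroups. Under {\bf(K)} there is a unique evolution family $U$ on $X$ which leaves $D$ invariant, is strongly continuous on $D$, and satisfies
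\[
\partial_tU(t,s)x=-A(t)U(t,s)x,\qquad\partial_sU(t,s)x=U(t,s)A(s)x\qquad(x\in D);
\]
see \cite{K70} and \cite[Theorem 5.4.8]{P83}. In particular $U$ is bounded in $\LL(X)$ and in $\LL(D)$.

We assume {\bf(K)} for the rest of this section. The constants implied by $\lesssim$ may depend on $A(\cdot)$, $C$, $\gamma$, $p$, $\tau$ and on fixed auxiliary functions. They never depend on initial times, initial values or frequency parameters. Estimates for $U$ that rely only on {\bf(K)} also hold for the constant families $A(s)$, uniformly in $s$.

Adding a scalar to $A(\cdot)$ multiplies the frozen and the non-autonomous solutions by the same exponential. In proofs we may therefore take $\omega=-1$. By uniform boundedness, $A(\cdot)$ is Lipschitz in $\LL(D,X)$. Hence $A(\cdot)^{-1}$ is bounded and strongly $C^1$ with values in $\LL(X,D)$, and $\|x\|_D\lesssim\|A(t)x\|$. For $\mu\ge1$ put $J_\mu(t)=\mu(\mu+A(t))^{-1}$. These operators are uniformly bounded on $X$ and on $D$, and they converge strongly to $I$ on both spaces as $\mu\to\infty$. If $v$ belongs to
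\[
\mathcal C(a,b):=C^1([a,b];X)\cap C([a,b];D),
\]
then so does $J_\mu v$, and
\begin{equation}\label{eq:J}
(\partial_t+A)J_\mu v=J_\mu(\dot v+Av)-\mu^{-1}J_\mu\dot AJ_\mu v .
\end{equation}

Let $K(\delta,x)=\inf_{z\in D}(\|x-z\|+\delta\|z\|_D)$. We norm the real interpolation space $(X,D)_{\rho,q}$ by the $\ell^q$-norm of $(2^{k\rho}K(2^{-k},x))_{k\ge0}$. Testing separately on $X$ and on $D$ gives
\begin{equation}\label{eq:K}
\begin{gathered}
K(\delta,U(t,s)x)\lesssim K(\delta,x),\qquad\|x-J_\mu(t)x\|\lesssim K(1/\mu,x),\\
\|U(t,s)x-x\|\lesssim K(\delta,x)\quad\text{if }t-s\le\delta .
\end{gathered}
\end{equation}

The first lemma is standard. We include the proof because $C$ need not be closable.

\begin{lemma}\label{lem:duhamel}
Assume {\rm(E)}. If $[a,b]\subset[0,\tau]$ and $v\in\mathcal C(a,b)$, then
\[
\|Cv\|_{L^p(a,b;Y)}\le\gamma\Big(\|v(a)\|+\int_a^b\|\dot v(t)+A(t)v(t)\|\dd t\Big).
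\]
\end{lemma}

\begin{proof}
The right-hand side $f_\mu$ of \eqref{eq:J} is continuous with values in $D$. Differentiating $r\mapsto U(t,r)J_\mu(r)v(r)$ gives
\[
J_\mu(t)v(t)=U(t,a)J_\mu(a)v(a)+\int_a^tU(t,r)f_\mu(r)\dd r ,
\]
and the integral converges in $D$. Apply $C$, Minkowski's inequality and (E) to get the claim for $J_\mu v$. As $\mu\to\infty$ we have $J_\mu v\to v$ in $D$ and $f_\mu\to\dot v+Av$ in $X$, pointwise and boundedly.
\end{proof}

The next estimate is the only way in which (F) or (E) enters the proof of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:local}
Assume {\rm(F)} or {\rm(E)}. If $0\le a<b\le\tau$, $r\in[0,\tau]$ and $v\in\mathcal C(a,b)$, then
\[
\|Cv\|_{L^p(a,b;Y)}\lesssim\|v(a)\|+\int_a^b\Big(\|\dot v(t)+A(r)v(t)\|+(b-a)\|v(t)\|_D\Big)\dd t .
\]
\end{lemma}

\begin{proof}
Both sides are unchanged if $v$ and its interval are translated. So we may assume $r\in[a,b]\subset[0,\tau]$. Then $\|A(t)-A(r)\|_{\LL(D,X)}\lesssim b-a$ for $t\in[a,b]$. Under (E), use Lemma \ref{lem:duhamel}. Under (F), use that lemma for the constant family $A(a)$ on $[a,\tau]$.
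\end{proof}

For a function $\psi$ on $\R$ and $k\in\mathbb Z$ we write $\psi_k=2^k\psi(2^k\cdot)$. Our kernels are supported in $(0,\infty)$, and for a function $u$ on $[s,\tau]$ we set $(\psi*u)(t)=\int_s^t\psi(t-r)u(r)\dd r$. Parts (ii) and (iii) below are versions of Friedrichs' commutator lemma.

\begin{lemma}\label{lem:moll}
Let $\psi\in C_c^\infty(0,1)$, $k\ge0$ and $\delta=2^{-k}$. Let $x\in D$, $u=U(\cdot,s)x$, $v=\psi_k*u$ and $t\in[s,\tau]$.
\begin{itemize}
\item[{\rm(i)}] $\|v(t)\|_D\lesssim\delta^{-1}\|x\|$.
\item[{\rm(ii)}] If $t\le s+\delta$, then $\|(\psi_k*[(A(s)-A(\cdot))u])(t)\|\lesssim\|x\|$.
\item[{\rm(iii)}] If $t\ge s+\delta$, then $\|\dot v(t)+A(t)v(t)\|\lesssim\|x\|$. The left-hand side vanishes if $A(\cdot)$ is constant.
\item[{\rm(iv)}] If $t\ge s+\delta$ and $\int\psi=0$, then $\|v(t)\|+\delta\|v(t)\|_D\lesssim K(\delta,u(t-\delta))+\delta\|x\|$.
\end{itemize}
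\end{lemma}

\begin{proof}
Let $B(\cdot)$ be strongly $C^1$ with values in $\LL(X)$ or $\LL(X,D)$, and let $B(t)=0$. Since $Au=-\dot u$,
\begin{equation}\label{eq:parts}
\int_s^tB(r)A(r)u(r)\dd r=B(s)x+\int_s^t\dot B(r)u(r)\dd r .
\end{equation}
The choice $B(r)=\psi_k(t-r)A(r)^{-1}$ gives (i).

Next take $B(r)=\psi_k(t-r)(A(t_0)-A(r))A(r)^{-1}$, with $t_0=s$ in case (ii) and $t_0=t$ in case (iii). The left-hand side of \eqref{eq:parts} is then the vector to be estimated. In case (iii) this uses $\dot v(t)=(\psi_k*\dot u)(t)$, which holds because $\psi_k(t-s)=0$. In both cases $B(s)=0$, and $|r-t_0|\le\delta$ on the support of $B$ in $[s,t]$. So $\|\dot B(r)\|_{\LL(X)}\lesssim\delta^{-1}$ on a set of length at most $\delta$, and $\dot B=0$ elsewhere. This proves (ii) and (iii).

In case (iv) both $\psi_k$ and its derivative have integral zero. We may thus replace $u(r)$ by $u(r)-u(t-\delta)$ in the integrals defining $v(t)$ and $\dot v(t)$. By \eqref{eq:K},
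\[
\|v(t)\|+\delta\|\dot v(t)\|\lesssim K(\delta,u(t-\delta)).
\]
Finally, $\|v(t)\|_D\lesssim\|A(t)v(t)\|\lesssim\|\dot v(t)\|+\|x\|$ by (iii).
\end{proof}

Fix $\varphi\in C_c^\infty(0,1/3)$ with $\int\varphi=1$, and put
\[
\psi=\varphi-\varphi_{-1},\qquad\Phi=3\varphi*\varphi-2\varphi*\varphi*\varphi .
\]
Both functions belong to $C_c^\infty(0,1)$, with $\int\psi=0$ and $\int\Phi=1$. From now on the exponent $q$ is subject to the following convention:
\begin{equation}\label{eq:q}
q=1,\quad\text{or else $Y$ is a Hilbert space and } q=\min\{p,2\}.
\end{equation}
The last lemma rests on a one-sided reproducing formula in the manner of \cite{R99}.

\begin{lemma}\label{lem:LP}
For $y\in L^p(s,\tau;Y)$, with all norms taken in this space,
\[
\|y\|\lesssim\|\Phi*y\|+\Big(\sum_{k\ge1}\|\psi_k*y\|^q\Big)^{1/q}.
\]
\end{lemma}

\begin{proof}
We have $\Phi_k-\Phi_{k-1}=\eta_k*\psi_k$, where
\[
\eta=3(\varphi+\varphi_{-1})-2(\varphi*\varphi+\varphi*\varphi_{-1}+\varphi_{-1}*\varphi_{-1})\in C_c^\infty(0,\infty),\qquad\int\eta=0 .
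\]
Let $g_k=\psi_k*y$ on $[s,\tau]$, and $g_k=0$ elsewhere. Since $\Phi_k*y\to y$, we obtain $y=\Phi*y+\sum_{k\ge1}\eta_k*g_k$ on $[s,\tau]$. For $q=1$ use Young's inequality. If $Y$ is a Hilbert space, the dual form of the Hilbert-valued Littlewood--Paley inequality \cite[Section 6.1]{G14} gives
\[
\Big\|\sum_k\eta_k*g_k\Big\|_{L^p(\R;Y)}\lesssim\Big\|\Big(\sum_k\|g_k\|_Y^2\Big)^{1/2}\Big\|_{L^p(\R)}\le\Big(\sum_k\|g_k\|_{L^p(\R;Y)}^q\Big)^{1/q}.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:3}

For $u\in C([s,\tau];D)$ define
\[
\NN(u)=\Big(\sum_{k\ge0}\big[2^{k/(2p)}\|K(2^{-k},u(\cdot))\|_{L^p(s,\tau)}\big]^q\Big)^{1/q}.
\]
If $q=p$, this is the norm of $u$ in $L^p(s,\tau;(X,D)_{1/(2p),p})$.

\begin{thm}\label{thm:main}
Let $A(\cdot)$ satisfy {\bf(K)}, let $C\in\LL(D,Y)$ satisfy {\rm(F)} or {\rm(E)}, and let $q$ be as in \eqref{eq:q}. For $s\in[0,\tau)$ and $x\in D$ put $u=U(\cdot,s)x$ and $u_0=e^{-(\cdot-s)A(s)}x$. Then
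\[
\|C(u-u_0)\|_{L^p(s,\tau;Y)}\lesssim\|x\|+\NN(u)+\NN(u_0).
\]
\end{thm}

\begin{proof}
Lemma \ref{lem:moll}(i), with the kernel $\Phi$ and $k=0$, gives $\|\Phi*C(u-u_0)\|_{L^p}\lesssim\|x\|$. Now fix $k\ge1$ and put
\[
\delta=2^{-k},\qquad h=\sqrt\delta,\qquad v=\psi_k*u,\qquad v_0=\psi_k*u_0,
\]
and $\kappa(t)=K(\delta,u(t))+K(\delta,u_0(t))$. By Lemma \ref{lem:LP}, and because $p>1$, it suffices to prove
\begin{equation}\label{eq:dyadic}
\|C(v-v_0)\|_{L^p(s,\tau;Y)}\lesssim h^{-1/p}\|\kappa\|_{L^p(s,\tau)}+h^{1-1/p}\|x\|.
\end{equation}
Let $a_j=s+\delta+jh$ for $j\ge1$.

\emph{Away from the initial time.} Suppose $a_j<\tau$ and let $I_j=[a_j,\min\{a_{j+1},\tau\}]$. By \eqref{eq:K} we have $\kappa(t)\lesssim\kappa(t')$ for $t'\le t$. Hence Lemma \ref{lem:moll}(iv) and (iii) give, on $I_j$,
\[
\|v\|+h^2\|v\|_D\lesssim\kappa(s+jh)+\delta\|x\|,\qquad\|\dot v+A(a_j)v\|\lesssim\|x\|+h\|v\|_D .
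\]
The first bound also holds for $v_0$, and $\dot v_0+A(s)v_0=0$ on $I_j$. Apply Lemma \ref{lem:local} to $v$ with $r=a_j$ and to $v_0$ with $r=s$. This yields
\[
\|C(v-v_0)\|_{L^p(I_j;Y)}^p\lesssim\kappa(s+jh)^p+h^p\|x\|^p\lesssim\frac1h\int_{s+(j-1)h}^{s+jh}\kappa(t)^p\dd t+h^p\|x\|^p .
\]
There are at most $\tau/h$ such intervals. Summing over them gives the bound \eqref{eq:dyadic} on their union.

\emph{Near the initial time.} The remaining interval $I_0=[s,\min\{a_1,\tau\}]$ has length at most $2h$. Put $z=v-v_0$. Then $z(s)=0$ and, since $u(s)=u_0(s)$,
\[
\dot z+A(s)z=\psi_k*[(A(s)-A(\cdot))u].
\]
Let $g=\|\dot z+A(s)z\|+h\|z\|_D$. For $t\le s+\delta$, Lemma \ref{lem:moll}(i) and (ii) give $g(t)\lesssim h^{-1}\|x\|$. For $t\in I_0$ with $t\ge s+\delta$ we have $\dot z+A(s)z=\dot v+A(s)v$, so parts (iii) and (iv) give
\[
g(t)\lesssim\|x\|+h\|v(t)\|_D+h\|v_0(t)\|_D\lesssim\|x\|+h^{-1}\kappa(t-\delta).
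\]
By Lemma \ref{lem:local} with $r=s$ and H\"older's inequality,
\[
\|Cz\|_{L^p(I_0;Y)}\lesssim\int_{I_0}g(t)\dd t\lesssim h\|x\|+h^{-1/p}\|\kappa\|_{L^p(s,\tau)} .
\]
This completes the proof of \eqref{eq:dyadic}.
\end{proof}

\begin{corollary}\label{cor:loss}
Let $A(\cdot)$ satisfy {\bf(K)}, let $C\in\LL(D,Y)$, and let $Z=(X,D)_{1/(2p),q}$ with $q$ as in \eqref{eq:q}. Then {\rm(F)} implies $(\mathrm E_Z)$, and {\rm(E)} implies $(\mathrm F_Z)$.
\end{corollary}

\begin{proof}
By \eqref{eq:K}, $\NN(u)+\NN(u_0)\lesssim\|x\|_Z$.
\end{proof}

The loss disappears under a smoothing condition that is weaker than analyticity and involves only the frozen semigroups.

\begin{corollary}\label{cor:smooth}
Let $A(\cdot)$ satisfy {\bf(K)}. Suppose that, for some $c>0$ and $m\in[1,2)$,
\[
\|e^{-tA(s)}\|_{\LL(X,D)}\le ct^{-m}\qquad(0<t\le\tau,\ 0\le s\le\tau).
\]
Then {\rm(F)} and {\rm(E)} are equivalent for every Banach space $Y$ and every $C\in\LL(D,Y)$.
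\end{corollary}

\begin{proof}
Take $q=1$ and $\frac1{2p}<\theta<\frac1{mp}$, and let $Y_0=(X,D)_{\theta,\infty}$. Since
\[
K(\delta,e^{-tA(s)}x)\lesssim\min\{1,\delta t^{-m}\}\|x\|\le\delta^\theta t^{-m\theta}\|x\|,
\]
the inclusion $D\to Y_0$ satisfies (F). Splitting the sum that defines $\NN$ at a large index, we get for each $\varepsilon>0$
\begin{equation}\label{eq:absorb}
\NN(w)\le c_\varepsilon\sup_t\|w(t)\|+\varepsilon\|w\|_{L^p(s,\tau;Y_0)}\qquad(w\in C([s,\tau];D)).
\end{equation}
In particular $\NN(u_0)\lesssim\|x\|$. Theorem \ref{thm:main}, applied to the inclusion, now gives $\|u\|_{L^p(s,\tau;Y_0)}\lesssim\|x\|+\NN(u)$. Since $\NN(u)$ is finite, \eqref{eq:absorb} with a small $\varepsilon$ yields $\NN(u)\lesssim\|x\|$. It remains to apply Theorem \ref{thm:main} to $C$.
\end{proof}

Now let $X$ be a Hilbert space and let $\Lambda\ge I$ be self-adjoint with domain $D$. Put $X_\rho=D(\Lambda^\rho)$, so that $X_\rho=(X,D)_{\rho,2}$ for $0<\rho<1$. For $\beta\in[0,1]$, damping of order $\beta$ means the following condition.
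\begin{itemize}
\item[$\mathbf{(D_\beta)}$] There are $\nu>0$ and $c\in\R$ such that
\[
\operatorname{Re}\langle A(t)x,x\rangle\ge\nu\|\Lambda^{\beta/2}x\|^2-c\|x\|^2\qquad(x\in D,\ t\in[0,\tau]).
\]
\end{itemize}

\begin{thm}\label{thm:damped}
Let $X$ and $Y$ be Hilbert spaces, $p=2$ and $C\in\LL(D,Y)$. Let $A(\cdot)$ satisfy {\bf(K)} and $\mathbf{(D_\beta)}$, and put $\rho=\max\{1-2\beta,0\}/4$. Then {\rm(F)} implies $(\mathrm E_{X_\rho})$, and {\rm(E)} implies $(\mathrm F_{X_\rho})$. In particular, {\rm(F)} and {\rm(E)} are equivalent if $\beta\ge1/2$.
\end{thm}

\begin{proof}
Write $L^2(Z)$ for $L^2(s,\tau;Z)$. By Theorem \ref{thm:main} with $q=2$, it suffices to prove
\begin{equation}\label{eq:quarter}
\|u\|_{L^2(X_{1/4})}\lesssim\|x\|_{X_\rho}.
\end{equation}
The same argument applies to $u_0$. Differentiating $\|u(t)\|^2$ and using $\mathbf{(D_\beta)}$ gives
\begin{equation}\label{eq:energy}
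\|u\|_{L^2(X_{\beta/2})}\lesssim\|x\|.
\end{equation}
This proves \eqref{eq:quarter} for $\beta\ge1/2$.

Let $\beta<1/2$. By \eqref{eq:J}, the function $z_n=n(u-J_nu)=J_nAu$ belongs to $\mathcal C(s,\tau)$ and satisfies $\dot z_n+Az_n=J_n\dot AJ_nu$. By \eqref{eq:energy}, Lemma \ref{lem:duhamel} applies to the inclusion $D\to X_{\beta/2}$. It gives $\|z_n\|_{L^2(X_{\beta/2})}\lesssim\|x\|_D$. Since $z_n\to Au$ pointwise in $X$, Fatou's lemma yields $\|Au\|_{L^2(X_{\beta/2})}\lesssim\|x\|_D$. For $\mu\ge1$ we have
\[
Au=(I-J_\mu)Au+\mu(I-J_\mu)u ,
\]
and $\|(I-J_\mu)y\|\lesssim\mu^{-\beta/2}\|y\|_{X_{\beta/2}}$ by \eqref{eq:K}. Therefore
\begin{equation}\label{eq:high}
\|u\|_{L^2(D)}\lesssim\mu^{-\beta/2}\big(\|x\|_D+\mu\|x\|\big).
\end{equation}
Let $Q_j$, $j\ge0$, be the spectral projection of $\Lambda$ for $[2^j,2^{j+1})$. Apply \eqref{eq:energy} and \eqref{eq:high} to the initial value $Q_jx$, with $\mu=2^j$. We obtain
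\begin{align*}
2^{k/4}\|Q_kU(\cdot,s)Q_jx\|_{L^2(X)}&\lesssim2^{k/4}\min\{2^{-k\beta/2},2^{-k+j(1-\beta/2)}\}\|Q_jx\|\\
&=\min\{2^{(k-j)\rho},2^{-3(k-j)/4}\}\,2^{j\rho}\|Q_jx\| .
\end{align*}
Since $\rho>0$, Young's inequality on $\ell^2$ gives \eqref{eq:quarter}.
\end{proof}

\section{Examples}\label{sec:4}

The first example proves that the exponent in Theorem \ref{thm:damped} is optimal, and that the one in Corollary \ref{cor:loss} is optimal for $p\ge2$. We write $H^\sigma=H^\sigma(\R^d;\CC^2)$.

\begin{thm}\label{thm:schr}
Let $d\ge2$, $X=L^2(\R^d;\CC^2)$, $D=H^2$ and $0\le\beta<1/2$. There are families $A_+(\cdot)$ and $A_-(\cdot)$ satisfying {\bf(K)} and $\mathbf{(D_\beta)}$, and a function $\chi\in C_c^\infty(\R^d)$, with the following properties. Let $p\ge2$, $Y=H^{1/p}$, $Cf=\chi f$ and $0\le\rho<\frac{1-2\beta}{2p}$.
\begin{itemize}
\item[{\rm(i)}] For $A_+(\cdot)$, {\rm(F)} holds and $(\mathrm E_{X_\rho})$ fails.
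\item[{\rm(ii)}] For $A_-(\cdot)$, {\rm(E)} holds and $(\mathrm F_{X_\rho})$ fails.
\item[{\rm(iii)}] If $\beta=0$, then $A_\pm(t)=I+iH_\pm(t)$. The $H_\pm(t)$ are self-adjoint, strongly elliptic differential operators of second order, with coefficients smooth in time and space, and equal to $-\Delta$ outside a fixed ball. Uniformly in $s\in[0,\tau]$,
\[
\|e^{-itH_+(s)}\|_{L^1\to L^\infty}\lesssim|t|^{-d/2},\qquad\|\chi e^{-i\cdot H_+(s)}f\|_{L^2(0,\tau;H^{1/2})}\lesssim\|f\|.
\]
For the evolution family $U$ of $iH_+(\cdot)$, the estimate $\|\chi U(\cdot,0)f\|_{L^2(0,\tau;H^\sigma)}\lesssim\|f\|$ fails for every $\sigma>0$.
\end{itemize}
\end{thm}

The two components of the system are free particles written in different coordinates. We arrange a closed curve of which one half is a straight line for the first component and the other half is a straight line for the second. A further change of variables, depending on $t$, is harmless at each fixed time. Its time derivative, however, exchanges the components where the two halves meet, and this traps a wave on the curve.

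\begin{proof}
\emph{Step 1: two copies of the Laplacian.} For a diffeomorphism $\Psi$ let $\Psi^\sharp f=|\det D\Psi|^{1/2}f\circ\Psi$. This map is unitary between the corresponding $L^2$ spaces. Let $\Theta$ be an orientation-preserving smooth embedding of $(\R/2\pi\mathbb Z)\times\R^{d-1}$ into $\R^d$. We denote its variables by $(\theta,y)$, and also regard it as a map on $\R^d$ that is periodic in $\theta$. Put
\[
Z_1=[-\tfrac{3\pi}4,\tfrac{3\pi}4]\times[-1,1]^{d-1},\qquad Z_2=[\tfrac\pi4,\tfrac{7\pi}4]\times[-1,1]^{d-1}.
\]
By the disc theorem \cite{Pa60}, an orientation-preserving smooth embedding of a closed $d$-ball into $\R^d$ extends to a diffeomorphism of $\R^d$ that is the identity outside a compact set. Each $Z_j$ lies in a closed ellipsoid on which $\Theta$ is an embedding. So there are such diffeomorphisms $\Theta_j$ with $\Theta_j=\Theta$ on $Z_j$. Define
\[
L_j=(\Theta_j^\sharp)^{-1}(-\Delta)\Theta_j^\sharp,\qquad H_0=\operatorname{diag}(L_1,L_2),\qquad\Lambda=I+H_0 .
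\]
Then $X_\rho=H^{2\rho}$, and $\Theta^\sharp L_jf=-(\partial_\theta^2+\Delta_y)\Theta^\sharp f$ in the interior of $Z_j$. In particular $L_1=L_2$ on
\[
\Omega=\Theta\big(\{\tfrac\pi4<|\theta|<\tfrac{3\pi}4\}\times(-1,1)^{d-1}\big).
\]
Fix a ball $\mathcal B$ that contains $\Theta(Z_1\cup Z_2)$ and outside which both $\Theta_j$ are the identity. Take a real $\chi\in C_c^\infty(\R^d)$ with $\chi=1$ on $\mathcal B$.

\emph{Step 2: the families.} Let $\vartheta$ be real, smooth and $2\pi$-periodic, with $\vartheta=0$ for $|\theta|\le\pi/3$ and $\vartheta=\pi/2$ for $2\pi/3\le|\theta|\le\pi$. Choose real $a,\zeta\in C_c^\infty((-1,1)^{d-1})$ with $2\pi\int a^2=1$ and $\zeta=1$ near $\operatorname{supp}a$. Let $V$ be the image under $\Theta$ of the vector field $2\vartheta'(\theta)\zeta(y)\partial_\theta$. It has compact support in $\Omega$. Let $\Gamma_t$ be its flow, and put
\[
S=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\qquad\Pi_\pm=\tfrac12(I\pm S),\qquad W(t)=\Pi_+\Gamma_t^\sharp+\Pi_-\Gamma_{-t}^\sharp .
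\]
Then $W$ is a unitary group. On $H^1$ its generator is the skew-symmetric operator
\[
B=S\big(V\cdot\nabla+\tfrac12\operatorname{div}V\big).
\]
The operators $W(t)$, $|t|\le\tau$, and $(\Theta_j^\sharp)^{\pm1}$ commute with $\chi$. They are uniformly bounded on each Sobolev space $H^\sigma$ and on each Lebesgue space. Set $T=iH_0+\Lambda^\beta$ and
\[
A_+(t)=W(t)TW(-t),\qquad A_-(t)=W(-t)(T+B)W(t)=A_+(-t)+B .
\]

The operator $H_+(t)=W(t)H_0W(-t)$ equals $H_0$ off $\operatorname{supp}V$. On $\Omega$, where $H_0$ is scalar, it equals $\sum_\pm\Pi_\pm\Gamma_{\pm t}^\sharp L_1\Gamma_{\mp t}^\sharp$. Thus $H_+(t)$ and $H_-(t)=H_+(-t)-iB$ are differential operators as described in (iii).

Since $B$ is skew-symmetric with $T$-bound zero, both $-T$ and $-(T+B)$ generate contraction semigroups and have domain $H^2$. For $f\in H^2$, the function $W(-\cdot)f$ is continuous in $H^2$ and $C^1$ in $H^1$. As $2\beta\le1$, the function $\Lambda^\beta W(-\cdot)f$ is continuous in $H^1$ and $C^1$ in $L^2$. Hence $W(\cdot)\Lambda^\beta W(-\cdot)f$ is $C^1$ in $L^2$, and {\bf(K)} holds. Condition $\mathbf{(D_\beta)}$ follows from $\operatorname{Re}\langle A_\pm(t)f,f\rangle=\|\Lambda^{\beta/2}W(\mp t)f\|^2$.

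Differentiation shows that the evolution families are
\begin{equation}\label{eq:frames}
U_+(t,s)=W(t)e^{-(t-s)(T+B)}W(-s),\qquad U_-(t,s)=W(-t)e^{-(t-s)T}W(s).
\end{equation}
The frozen semigroups of $A_+$ and $A_-$ are conjugate under $W$ to $e^{-tT}$ and $e^{-t(T+B)}$, respectively. It remains to study these two semigroups.

\emph{Step 3: $C$ is admissible for $T$.} The estimate $\|\chi e^{i\cdot\Delta}f\|_{L^2(0,1;H^{1/2})}\lesssim\|f\|$ of \cite{CS88,Sj87,V88} and the free dispersive estimate pass by conjugation to $H_0$ and $H_+(s)$. This gives the two bounds in (iii). For $f\in H^2$, it also shows that $g(r)=\|\chi e^{-irH_0}f\|_{H^{1/2}}$ has $L^2$-norm $\lesssim\|f\|$ on every unit interval. We claim that
\begin{equation}\label{eq:good}
\|\chi e^{-\cdot T}f\|_{L^p(0,\tau;H^{1/p})}\lesssim\|f\|\qquad(p\ge2).
\end{equation}
Since $\|w\|_{H^{1/p}}\le\|w\|^{1-2/p}\|w\|_{H^{1/2}}^{2/p}$, we may take $p=2$. The case $\beta=0$ is then clear.

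For $\beta>0$, Bernstein's theorem gives $e^{-t|\lambda|^\beta}=\int m_t(r)e^{-ir\lambda}\dd r$, where $m_t$ is a mixture of centered Gaussian densities. So $m_t$ is an even probability density, decreasing on $(0,\infty)$, and
\[
\|\chi e^{-tT}f\|_{H^{1/2}}\le\int_\R m_t(r)g(t+r)\dd r .
\]
The part $|r|\le1$ is bounded by the Hardy--Littlewood maximal function of $g1_{[-1,\tau+1]}$ at $t$. The remaining part is $\lesssim\sum_{j\ge1}m_t(j)\|f\|\le\|f\|$. This proves \eqref{eq:good}, and with it the positive assertions of (i) and (ii).

\emph{Step 4: a trapped wave for $T+B$.} Let $\mathbf e=(\cos\vartheta,\sin\vartheta)$, so that $\mathbf e'+i\vartheta'S\mathbf e=0$. For $n\ge1$ define $f_n$ by
\[
\Theta^\sharp f_n=e^{in\theta}a(y)\mathbf e(\theta),
\]
with $f_n=0$ outside the range of $\Theta$. Then $\|f_n\|=1$ and $\chi f_n=f_n$. Moreover $\|f_n\|_{H^\sigma}\lesssim n^\sigma$ for $|\sigma|\le1$. This is clear for $\sigma=0,1$, follows by integration by parts in $\theta$ for $\sigma=-1$, and then holds by interpolation.

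The $j$-th component of $\Theta^\sharp f_n$ is supported in the interior of $Z_j$, modulo $2\pi$. Near $\operatorname{supp}a$, the operator $B$ reads $S(2\vartheta'\partial_\theta+\vartheta'')$ in these coordinates. Hence $\|(H_0-n^2)f_n\|\lesssim n$ and, in $L^2$,
\[
\Theta^\sharp(iH_0+B-in^2)f_n=2ne^{in\theta}a\,(\mathbf e'+i\vartheta'S\mathbf e)+O(1)=O(1).
\]
The inequality $|\lambda^\beta-\lambda_0^\beta|\le\lambda_0^{\beta-1}|\lambda-\lambda_0|$, with $\lambda_0=1+n^2$, gives $\|(\Lambda^\beta-\lambda_0^\beta)f_n\|\lesssim n^{2\beta-1}\le1$. With $\mu_n=in^2+(1+n^2)^\beta$ we thus have $\|(T+B-\mu_n)f_n\|\lesssim1$. By Duhamel's formula,
\[
\|e^{-t(T+B)}f_n-e^{-t\mu_n}f_n\|\lesssim t .
\]
So there is $\varepsilon\in(0,\tau)$ such that, for $0\le t\le\varepsilon n^{-2\beta}$ and $0\le\sigma\le1$,
\[
\tfrac12\le|\langle\chi e^{-t(T+B)}f_n,f_n\rangle|\lesssim n^{-\sigma}\|\chi e^{-t(T+B)}f_n\|_{H^\sigma}.
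\]
Consequently
\[
\|\chi e^{-\cdot(T+B)}f_n\|_{L^p(0,\tau;H^\sigma)}\gtrsim n^{\sigma-2\beta/p}.
\]
For $\sigma=1/p$ this grows faster than $\|f_n\|_{X_\rho}\lesssim n^{2\rho}$. By Step 2, the negative assertions of (i) and (ii) follow, already at $s=0$. Taking $\beta=0$, $p=2$ and $\sigma>0$ completes the proof of (iii).
\end{proof}

For $p=2$, the loss from (F) to (E) does not decrease if the time dependence is affine and the output is scalar.

\begin{thm}\label{thm:affine}
Let $p=2$, $\tau=1$ and $0\le\beta<1/2$. There are a Hilbert space $X$, a self-adjoint $\Lambda\ge I$ with domain $D$, an affine family $(H(t))_{t\in[0,1]}$ of self-adjoint operators with domain $D$, and $C\in\LL(D,\CC)$ with the following properties. The family $A(t)=iH(t)+\Lambda^\beta$ satisfies {\bf(K)}, $\mathbf{(D_\beta)}$ and {\rm(F)}, and $(\mathrm E_{X_\rho})$ fails for $0\le\rho<(1-2\beta)/4$.
\end{thm}

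\begin{proof}
\emph{Step 1: a transport model.} Let $b$ be real, smooth and $1$-periodic, vanishing near the integers, with $\int_0^1b=\pi/2$. On $L^2(\R)$ let $(Jf)(y)$ equal $-f(y+1)$ on $(-1,0)$, $f(y-1)$ on $(0,1)$, and $0$ elsewhere. Then $J$ is skew-adjoint, commutes with $b$ and $b'$, and satisfies $J^2=-1_{(-1,1)}$. The unitary operator $R(r)=e^{rbJ}$ equals $\cos(rb)+\sin(rb)J$ on $(-1,1)$ and the identity elsewhere. It preserves $H^1(\R)$, and
\[
G(r):=R(r)\partial_yR(-r)=\partial_y-rb'J .
\]
For $y\in[0,1]$ put $\phi(y-1)=\sin\int_0^yb$ and $\phi(y)=\cos\int_0^yb$. Extended by zero, $\phi$ belongs to $C_c^\infty(-1,1)$, equals $1$ near $0$, and satisfies $\phi'+bJ\phi=0$. Hence $w(r)=R(r)\phi$ solves $\partial_rw+G(r)w=0$. Choose a real $g\in C_c^\infty(-1,1)$ with $\int g=1$, supported where $b=0$ and $\phi=1$. Then $R(r)g=g$ and $\langle w(r),g\rangle=1$ for all $r$.

\emph{Step 2: truncation.} Let $L=2\|b'\|_\infty$. Let $P_N$ be the Fourier projection onto $[-LN,LN]$, and let $X^N$ be its range. If $f$ is $\phi$ or a translate of $g$, then
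\begin{equation}\label{eq:tail}
\|(I-P_N)R(r)f\|\lesssim N^{-3}\qquad(0\le r\le N).
\end{equation}
Indeed, $R(r)f=\sum_{j=-1}^1e^{ijrb}f_j$, where the $f_j$ are bounded in every $C^m$ and have supports of bounded measure. For $|\xi|\ge LN$, the phase $y-jrb(y)/\xi$ has derivative at least $1/2$ and bounded higher derivatives. Four integrations by parts bound the Fourier transform by a multiple of $|\xi|^{-4}$, which gives \eqref{eq:tail}.

The operator $G_N(r)=P_NG(r)|_{X^N}$ is skew-adjoint and affine in $r$. Its norm is at most $2LN$ for $0\le r\le N$. We have
\[
G_N(r)P_N-P_NG(r)=rP_Nb'J(I-P_N),
\]
which is $O(N^{-2})$ on the functions $R(r)f$ in \eqref{eq:tail}. Let $w_N$ solve $\partial_rw_N+G_N(r)w_N=0$ with $w_N(0)=P_N\phi$. Note that $e^{tG(r)}g=R(r)g(\cdot+t)$. Duhamel's formula gives, for $0\le r,t\le N$,
\[
\|w_N(r)-P_Nw(r)\|\lesssim N^{-1},\qquad\|e^{tG_N(r)}P_Ng-P_NR(r)g(\cdot+t)\|\lesssim N^{-1}.
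\]
For $f\in X^N$ we therefore have $\langle e^{-tG_N(r)}f,g\rangle=\langle R(-r)f,g(\cdot+t)\rangle+O(\|f\|/N)$. Using \eqref{eq:tail} and Young's inequality, we conclude that for $0\le r\le N$
\begin{equation}\label{eq:block}
\langle w_N(r),g\rangle=1+O(N^{-1}),\qquad\int_0^N|\langle e^{-tG_N(r)}f,g\rangle|^2\dd t\lesssim\|f\|^2 .
\end{equation}

\emph{Step 3: the direct sum.} Let $X$ be the orthogonal direct sum of the spaces $X^N$, $N=2,4,8,\dots$. On $X^N$ put
\[
\Lambda=N^2,\qquad H(t)=3LN^2-iNG_N(Nt),
\]
and let $Cx=\sum_NN^{1/2}\langle x_N,g\rangle$. On each block $LN^2\le H(t)\le5LN^2$. So $H(t)$ is self-adjoint on $D=D(\Lambda)$, conditions {\bf(K)} and $\mathbf{(D_\beta)}$ hold, and $C\in\LL(D,\CC)$.

Fix $s$ and let $y_N(t)=Ce^{-tA(s)}x_N$ for $t\in[0,1]$. Then $\|y_N\|_\infty\lesssim N^{1/2}\|x_N\|$, and $\|y_N\|_2\lesssim\|x_N\|$ by \eqref{eq:block}. The same bounds apply with $A(s)^{\pm1}x_N$ in place of $x_N$. Hence $\|\dot y_N\|_2\lesssim N^2\|x_N\|$, and $y_N$ has a primitive with $L^2$-norm $\lesssim N^{-2}\|x_N\|$ and supremum $\lesssim N^{-3/2}\|x_N\|$. Integration by parts gives
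\[
|\langle y_{N'},y_N\rangle_{L^2(0,1)}|\lesssim(N'/N)^{1/2}\|x_{N'}\|\|x_N\|\qquad(N'\le N).
\]
Now (F) follows from Schur's test.

Finally, take $x=P_N\phi$ in the block $X^N$. Then $\|x\|_{X_\rho}\lesssim N^{2\rho}$, while \eqref{eq:block} gives, for large $N$,
\[
|CU(t,0)x|=N^{1/2}e^{-tN^{2\beta}}|\langle w_N(Nt),g\rangle|\ge\tfrac12N^{1/2}e^{-tN^{2\beta}} .
\]
Thus $\|CU(\cdot,0)x\|_{L^2(0,1)}\gtrsim N^{1/2-\beta}$, and $(\mathrm E_{X_\rho})$ forces $\rho\ge(1-2\beta)/4$.
\end{proof}

\begin{remark}\label{rem:MT}
Consider the commuting analogue of Theorem \ref{thm:affine} without damping. Let $\mu$ be a finite measure supported in a disc of radius $R\ge1$ in $\R^2$. On $X=L^2(\mu)$ let $A(t)$ be multiplication by $i(\xi_1+t\xi_2)$, and let $Cf=\int f\dd\mu$. The squared admissibility constant of $A(t)$ on a unit time interval is comparable to
\[
\sup_{c\in\R}\mu\{|\xi_1+t\xi_2-c|\le1\}.
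\]
This is the largest mass of a strip of width comparable to one that is normal to the parabola at $(t,t^2/2)$. By duality, the admissibility constant of $U(\cdot,0)$ is the best $\gamma$ in
\[
\int\Big|\int_0^1g(t)e^{i(\xi_1t+\xi_2t^2/2)}\dd t\Big|^2\dd\mu(\xi)\le\gamma^2\|g\|_{L^2(0,1)}^2 .
\]
Bounding $\gamma^2$ by the masses of strips is the Mizohata--Takeuchi problem. The bound fails \cite{C25}, even by a power of $R$ \cite{CGKOZZ26}, but it holds with a factor $R^{1/3+\varepsilon}$ \cite[Theorem 1.2]{CIW24}. That factor corresponds to the exponent $1/6+\varepsilon$ in our scale. The non-commuting blocks of Theorem \ref{thm:affine}, for which $R$ is comparable to $N^2$, lose the factor $R^{1/2}$.
\end{remark}

\end{document}
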